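# Additivity of the classical–entanglement trade-off of bosonic Gaussian channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical capacity of a quantum channel can be additive without entanglement assistance and with unlimited assistance, and still be superadditive when the entanglement rate is limited. We show that this never happens for bosonic Gaussian channels. For every Gaussian channel on finitely many modes, under a mean energy constraint for a positive definite quadratic Hamiltonian, we determine the classical capacity at every entanglement rate. It is a maximum over two covariance matrices, attained by Gaussian displacements of a single Gaussian state. The trade-off remains additive when the channel is used together with other Gaussian channels and an arbitrary finite-dimensional channel.

The results allow fading over finitely many states known to the receiver. They give a closed formula for thermal loss, noisy amplification and additive noise. They follow from a Gaussian optimality theorem for entropy functionals of Brascamp–Lieb type, whose proof uses the interpolation theorem behind the recent proof of the entropy photon-number inequality.

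## I. Introduction

Shannon expressed the capacity of a classical channel as an optimization over one channel use, and showed that Gaussian inputs are optimal for Gaussian noise [1]. For a quantum channel, the answer depends on how much entanglement the sender and receiver share. With an unlimited supply, the capacity again has a single-letter formula [2]. With none, it is the regularized Holevo information, and the regularization cannot be dropped [3]. Shor joined these two cases by a trade-off between classical communication and entanglement, the CE trade-off [4]. It is one slice of the trade-off that also includes quantum communication [5].

The two ends of the CE curve do not control its middle. Zhu, Zhuang and Shor constructed a channel that is additive at both ends and superadditive in between [6]. Zhu, Zhuang, Hsieh and Shor then found similar behavior for several other combinations of resources [7]. Their constructions rely on channels whose trade-off is additive with every partner, such as Hadamard channels [8], and they stress how few trade-off regions are understood. Their examples are designed for the purpose. One would like to know whether the phenomenon also affects the channels that model physical links.

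For optical and microwave links, these are the bosonic Gaussian channels. Both ends of their CE curve are known. Holevo and Werner treated unlimited assistance [9]. The unassisted capacity was found for phase-insensitive channels in [10], and recently for all single-mode channels [11] and all multimode channels [12].

Much less is known between the ends. Wilde, Hayden and Guha computed the rates of Gaussian trade-off codes [13]. These are optimal for the quantum-limited amplifier, which is a Hadamard channel [14]. For pure loss, their optimality on the CE curve follows from the entropy photon-number inequality, proved in [15]. In general, a converse requires the minimum output entropy of the *complementary* channel at fixed input entropy. With thermal noise, that channel has two output modes per input mode, and the inequality of [15] does not cover it. Yet strong thermal noise is a regime in which entanglement assistance is especially useful [16].

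We determine the CE trade-off of every Gaussian channel on finitely many modes, under a positive definite quadratic energy constraint. Gaussian ensembles are optimal, and neither regularization nor time sharing is needed. The trade-off is also additive with every finite-dimensional partner. Gaussian channels therefore have the CE part of the property called (U) in [7].

Our proof follows a strategy introduced in [15]. One studies an exact minimizer, reads its second variation as a contraction in the logarithmic-mean metric, and uses an interpolation theorem to control a defect that vanishes on thermal states. We quote that theorem below, and it is the only recent result on which our proofs depend. The new ingredient is a matrix-valued defect, measured against the best Gaussian input. It needs no phase symmetry, and it can be analyzed for one channel while the partner remains arbitrary. The argument also gives uniqueness of the minimizer for regularized channels, which is what removes time sharing.

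Section II fixes notation and quotes the results we use. Section III states our theorems. Section IV proves the entropy inequality, and Section V derives the capacities. The appendices contain the analytic details and the coding argument.

## II. Preliminaries

Logarithms are natural, and all rates are measured in the corresponding units. We write $S$ for the von Neumann entropy and $D(\cdot\Vert\cdot)$ for the relative entropy. The logarithmic mean of $p,q>0$ is
$$\ell(p,q)=\frac{p-q}{\log p-\log q},\qquad \ell(p,p)=p .$$
It satisfies $\sqrt{pq}\le \ell(p,q)\le (p+q)/2$.

### A. Gaussian states and channels

A system of $m$ modes has quadratures $r=(r_1,\dots,r_{2m})^{\mathsf T}$ with $[r_k,r_l]=i\Omega_{kl}$. Here $\Omega$ is the standard symplectic matrix, so $(i\Omega)^2=I$. The *moment matrix* of a state is
$$V(\rho)_{kl}=\tfrac12\operatorname{Tr}\rho\,(r_kr_l+r_lr_k),$$
with no subtraction of the mean. The state has *finite energy* if $\operatorname{Tr}V(\rho)<\infty$.

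A real symmetric matrix $\gamma$ is *admissible* if $\gamma_\pm:=\gamma\pm i\Omega/2\ge0$. Every moment matrix is admissible. Every admissible $\gamma$ is the moment matrix of a centered Gaussian state $\rho_\gamma$, whose entropy we denote by $S(\gamma)$. We use the following standard facts [17], [18].

- **(F1)** The state $\rho_\gamma$ has the largest entropy among states with moment matrix $\gamma$. The function $S(\gamma)$ is continuous, is monotone in $\gamma$, and grows at most logarithmically in $\operatorname{Tr}\gamma$. Every admissible $\gamma$ dominates the moment matrix of a pure Gaussian state.
- **(F2)** On finitely many modes together with a finite-dimensional system, the states with energy at most a given value form a trace-norm compact set. The entropy is continuous on this set.
- **(F3)** If $\gamma_\pm>0$, then $\rho_\gamma\propto\exp(-\frac12r^{\mathsf T}Gr)$ for a matrix $G=G(\gamma)>0$, and $dS=\frac12\operatorname{Tr}(G\,d\gamma)$. Williamson's normal form gives an invertible complex matrix $\Xi$ with
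$$\gamma_\pm=\Xi\operatorname{diag}(\nu^\pm)\,\Xi^\dagger,\qquad G^{-1}=\Xi\operatorname{diag}\big(\ell(\nu^-,\nu^+)\big)\,\Xi^\dagger. \tag{1}$$
A normal mode with mean photon number $N$ contributes the pairs $(\nu^-,\nu^+)=(N,N+1)$ and $(N+1,N)$.

Since $i\Omega=\gamma_+-\gamma_-$, the eigenvalues of $G\,i\Omega$ are $\log(\nu^+/\nu^-)$. In particular, $\|G\|\to\infty$ when $\gamma$ approaches an admissible matrix for which $\gamma_\pm$ is singular.

**Definition.** A *Gaussian channel* $\Lambda$ is given by real matrices $T$ and $Y=Y^{\mathsf T}$ through
$$\Lambda^\dagger\big(e^{i\xi\cdot r'}\big)=e^{i(T^{\mathsf T}\xi)\cdot r}\,e^{-\xi^{\mathsf T}Y\xi/2}, \tag{2}$$
where primes refer to the output and
$$Y+\tfrac i2\big(\Omega'-T\Omega T^{\mathsf T}\big)\ge0. \tag{3}$$

We omit a fixed output displacement, which affects no entropy. The channel sends a moment matrix $V$ to $\Lambda V:=TVT^{\mathsf T}+Y$, and a displacement by $z$ to a displacement by $Tz$. Every Gaussian channel has a Gaussian complementary channel [17].

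**Definition.** A *fading Gaussian channel* $\mathcal N$ draws $j$ from a fixed distribution $\pi$ on a finite set, independently at each use. It applies a Gaussian channel $\mathcal N^{(j)}$ and reveals $j$ to the receiver.

We suppress the index $j$ and write $\mathbb E$ for the average over it. For an ordinary Gaussian channel, $\mathbb E$ can be ignored.

### B. The CE trade-off

Fix a real matrix $H>0$. The energy of a state is $\operatorname{Tr}HV(\rho)$. Throughout, the energy bound $E$ is strictly larger than the ground-state energy.

The capacity $C(\mathcal N,E,P)$ is the largest rate of classical communication with vanishing average error under two constraints. The input energy per use, averaged over messages, is at most $E$. The code consumes maximally entangled states at asymptotic rate at most $P$. For a finite-dimensional channel there is no energy constraint.

Let $\{p_x,\rho_x\}$ be a finite or countable ensemble whose average $\bar\rho$ has finite energy. Let $X$ hold the label, let $R$ purify $\rho_x$, and let $B$ be the channel output. If $\Lambda^{(j)}$ is complementary to $\mathcal N^{(j)}$, then
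$$I(RX;B)=\mathbb E\,S(\mathcal N\bar\rho)+\sum_xp_x\big[S(\rho_x)-\mathbb E\,S(\Lambda\rho_x)\big],\qquad S(R|X)=\sum_xp_xS(\rho_x). \tag{4}$$
Shor's single-letter quantity $C^{(1)}(\mathcal N,E,P)$ is the supremum of $I(RX;B)$ over ensembles with mean energy at most $E$ and $S(R|X)\le P$.

**Theorem 1** (Trade-off coding [4], [5]). *For a finite-dimensional channel and a finite ensemble, one can simultaneously send classical information at rate $I(X;B)$ and quantum information at rate $\frac12I(R;B|X)$, consuming entanglement at rate $S(R|X)-\frac12I(R;B|X)$. With dense coding, this gives classical rate $I(RX;B)$ at entanglement rate $S(R|X)$.*

### C. Interpolation of quadratic forms

Consider two countable sets of coordinates, each coordinate carrying four positive numbers $(p,q,u,v)$. For a positive function $w$ of these numbers, put $\|Z\|_w^2=\sum_\alpha w_\alpha|Z_\alpha|^2$.

**Theorem 2** (Four-weight interpolation [15, Sec. 3]). *Let $\mathcal L$ be a linear map from finitely supported vectors on the first set to vectors on the second, and let $c>0$. Suppose that $\|\mathcal LZ\|_w^2\le c\|Z\|_w^2$ for all $Z$ and for each of the weights*
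$$w=p\,\ell(u,v),\qquad q\,\ell(u,v),\qquad \ell(p,q)\,u,\qquad \ell(p,q)\,v .$$
*Then the same inequality holds for $w=\ell(pu,qv)$.*

In [15] the four weights are written as $mf(x)e^{\pm x}$ and $mf(y)e^{\pm y}$, and the fifth as $mf(x)f(y)/f(x+y)$, where $f(x)=x/\sinh x$. Our form is the substitution $m=\ell(p,q)\ell(u,v)$, $e^{2x}=p/q$, $e^{2y}=u/v$.

## III. Summary of Results

Table I places our capacity formulas among the earlier ones.

| Channel | No entanglement | Limited entanglement | Unlimited entanglement |
|---|---|---|---|
| Quantum-limited amplifier | [10] | [14] | [9] |
| Pure loss | [10] | [13], [15] | [9] |
| Thermal loss, noisy amplifier, additive noise | [10] | Corollary 5 | [9] |
| Arbitrary multimode Gaussian | [12] | Theorem 3 | [9] |

*Table I. Energy-constrained classical capacities of Gaussian channels.*

### A. Two resources

**Theorem 3.** *Let $\mathcal N$ be a fading Gaussian channel with complementary channels $\Lambda$. Let $H>0$, and let $E$ exceed the ground-state energy. For every $P\ge0$,*
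$$C(\mathcal N,E,P)=C^{(1)}(\mathcal N,E,P)=\max_{\gamma,V}\big[\mathbb E\,S(\mathcal NV)+S(\gamma)-\mathbb E\,S(\Lambda\gamma)\big]. \tag{5}$$
*The maximum is over admissible $\gamma\le V$ with $\operatorname{Tr}HV\le E$ and $S(\gamma)\le P$.*

The optimal ensemble consists of displacements of $\rho_\gamma$, drawn from a Gaussian distribution with covariance $V-\gamma$.

**Theorem 4.** *Let $\mathcal N_1,\dots,\mathcal N_k$ be as in Theorem 3, with independent fading and separate energy bounds $E_i$. Let $\mathcal M$ be any finite-dimensional channel. The capacity of $\mathcal N_1\otimes\dots\otimes\mathcal N_k\otimes\mathcal M$ at entanglement rate $P$ is*
$$\max_{\substack{P_0+\dots+P_k=P\\P_i\ge0}}\Big[C(\mathcal M,P_0)+\sum_{i=1}^kC(\mathcal N_i,E_i,P_i)\Big]. \tag{6}$$
*The same identity holds for the single-letter quantities $C^{(1)}$.*

For phase-insensitive channels the maximum can be evaluated. Put $g(x)=(x+1)\log(x+1)-x\log x$.

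**Corollary 5.** *Consider the one-mode channel with $T=\sqrt\tau\,I$ and $Y=(N_B+\frac{1-\tau}2)I$, where $\tau>0$ and $N_B\ge\max\{0,\tau-1\}$. With mean input photon number at most $N>0$, its capacity is*
$$C(P)=g(\tau N+N_B)+g(\nu)-g(x_+)-g(x_-), \tag{7}$$
*where $\nu=\min\{N,g^{-1}(P)\}$, $\nu'=\tau\nu+N_B$, and*
$$x_\pm=\tfrac12\Big(\sqrt{(\nu+\nu'+1)^2-4\tau\nu(\nu+1)}-1\pm(\nu'-\nu)\Big).$$
*Moreover, $C(P)\le C(0)+\tau P/(N_B+1)$, and this coefficient of $P$ is optimal.*

Thus one ebit buys at most $\tau/(N_B+1)$ additional bits, however the channel uses are entangled.

### B. Three resources

Theorem 3 also determines part of the boundary of the three-resource region. For codes that carry qubits, the energy is evaluated on maximally mixed quantum messages.

**Corollary 6.** *In the setting of Theorem 3, let $P,Q\ge0$ and let $(\gamma,V)$ attain $C(\mathcal N,E,P+Q)$. Suppose that*
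$$2Q\le S(\gamma)+\mathbb E\,S(\mathcal N\gamma)-\mathbb E\,S(\Lambda\gamma).$$
*Then the largest classical rate achievable together with quantum rate $Q$, consuming entanglement at rate $P$, is $C(\mathcal N,E,P+Q)-2Q$.*

### C. The entropy inequality

Let $\Lambda_1,\dots,\Lambda_n$ be Gaussian channels on systems $A_1,\dots,A_n$. They may all depend on a random index $j$ with finitely many values. Let $\Theta$ be a finite-dimensional channel on a system $A_0$, and put $\Gamma=\Lambda_1\otimes\dots\otimes\Lambda_n\otimes\Theta$. For real matrices $H_i>0$, a Hermitian operator $h$ on $A_0$, and $0<t<1$, define
$$F(\rho)=\mathbb E\,S(\Gamma\rho)-tS(\rho)+\sum_{i=1}^n\operatorname{Tr}H_iV(\rho_{A_i})+\operatorname{Tr}h\rho_{A_0}. \tag{8}$$

**Theorem 7.** *The minimum of $F$ over all finite-energy states is $m_0+m_1+\dots+m_n$, where*
$$m_0=\min_\sigma\big[S(\Theta\sigma)-tS(\sigma)+\operatorname{Tr}h\sigma\big]$$
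*and, for $i\ge1$,*
$$m_i=\min_{\gamma\ \mathrm{admissible}}\big[\mathbb E\,S(\Lambda_i\gamma)-tS(\gamma)+\operatorname{Tr}H_i\gamma\big]. \tag{9}$$

Take $n=1$, omit the partner, and let $H_1\to0$. For positive weights with $\sum_jc_j>1$, we find that the infimum of $\sum_jc_jS(\Lambda^{(j)}\rho)-S(\rho)$ over finite-energy states equals its infimum over Gaussian states. This is a quantum counterpart of Lieb's theorem on Gaussian optimizers of Brascamp–Lieb inequalities [19]. Quantum inequalities of this type were studied in [20], and for subsystems defined by linear functions of the quadratures in [21].

## IV. Framework

Call the data of Theorem 7 *regular* if, for some $\varepsilon\in(0,1)$:

- **(R1)** the matrix in (3) is at least $\varepsilon I$, for every $\Lambda_i$ and every $j$;
- **(R2)** $\Theta$ is a channel followed by depolarizing noise of probability $\varepsilon$.

Condition (R1) says that $\Lambda_i$ is a Gaussian channel followed by a random displacement with covariance $\varepsilon I$. The minima in (9) exist by (F1).

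**Lemma 8.** *Let the data be regular, and let $\gamma$ attain $m_1$. Then $F$ has a minimizer, and every minimizer has the form $\rho_\gamma\otimes\rho_{\mathrm{rest}}$, with $\rho_\gamma$ on $A_1$. In particular, $\gamma$ is unique.*

We prove this in four steps and then deduce Theorem 7. Until then the data are regular, and $H$, $T$, $Y$ and the quadratures refer to $A_1$ and $\Lambda_1$.

### A. The Gaussian reference state

Put $\gamma'=\Lambda_1\gamma$ and $G'=G(\gamma')$. The latter is defined because (R1) and its complex conjugate give
$$\gamma'_\pm\ge T\gamma_\pm T^{\mathsf T}+\varepsilon I. \tag{10}$$

**Lemma 9.** *We have $\gamma_\pm>0$, and $G=G(\gamma)$ satisfies*
$$tG=\mathbb E\,T^{\mathsf T}G'T+2H. \tag{11}$$
*There is $c\in(0,1)$ such that*
$$\mathbb E\,T^{\mathsf T}G'T\le ct\,G,\qquad T\gamma_\pm T^{\mathsf T}\le c\,\gamma'_\pm\quad\text{for all }j. \tag{12}$$

**Proof.** Differentiate the function in (9) along $\gamma+uI$, for $u>0$. By (F3), the derivative is
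$$\tfrac12\mathbb E\operatorname{Tr}T^{\mathsf T}G'T-\tfrac t2\operatorname{Tr}G+\operatorname{Tr}H,$$
evaluated at $\gamma+uI$. By (10), $G'$ stays bounded as $u\to0$. If $\gamma_\pm$ were singular, the derivative would tend to $-\infty$, contradicting minimality.

Thus $\gamma$ is an interior minimizer, and (11) states that the gradient vanishes. For (12), choose $c$ so close to $1$ that $(1-c)tG\le2H$ and $(1-c)\gamma'_\pm\le\varepsilon I$. ∎

### B. Variations of a minimizer

Let $\varrho=\sum_ap_a|a\rangle\langle a|$ be a faithful state of finite energy. Matrix entries are always taken in such an eigenbasis. Let $\mathcal H_\varrho$ be the Hilbert space of matrices with the Bogoliubov–Kubo–Mori inner product
$$\langle X,X'\rangle_\varrho=\sum_{a,b}\frac{\overline{X_{ab}}\,X'_{ab}}{\ell(p_a,p_b)} .$$
The Cauchy–Schwarz inequality and $\ell(p,q)\le(p+q)/2$ give
$$\sum_{a,b}|W_{ab}X_{ab}|\le\|X\|_\varrho\Big(\tfrac12\operatorname{Tr}\varrho\,(W^\dagger W+WW^\dagger)\Big)^{1/2}. \tag{13}$$
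Hence $\|X\|_1\le\|X\|_\varrho$, and $\operatorname{Tr}W^\dagger X$ can be computed entrywise for bounded $W$. The mean vector $\mu(X)=\sum_{a,b}\overline{r_{ab}}X_{ab}$ is also a bounded linear function on $\mathcal H_\varrho$.

The operators $r_k\sqrt\varrho$ are Hilbert–Schmidt. We can therefore define two vectors of trace-class operators,
$$\partial\varrho=-i\Omega\,[r,\varrho],\qquad r\circ\varrho=\tfrac12(r\varrho+\varrho r).$$
The component $\partial_k\varrho$ is the derivative of $\varrho$ under displacement along the $k$th unit vector $e_k$. The entries are
$$(\partial\varrho)_{ab}=(p_a-p_b)\,i\Omega\,r_{ab},\qquad (r\circ\varrho)_{ab}=\tfrac12(p_a+p_b)\,r_{ab}. \tag{14}$$
Their means are $\mu(\partial_k\varrho)=e_k$ and $\mu(r_k\circ\varrho)=Ve_k$, where $V$ is the moment matrix of the modes in question.

Let $O$ be a bounded operator on the remaining systems, and put $\chi(\xi)=\operatorname{Tr}\varrho\,(e^{i\xi\cdot r}\otimes O)$. Then
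$$\operatorname{Tr}(\partial\varrho)(e^{i\xi\cdot r}\otimes O)=i\xi\,\chi(\xi),\qquad \operatorname{Tr}(r\circ\varrho)(e^{i\xi\cdot r}\otimes O)=-i\nabla\chi(\xi). \tag{15}$$
These pairings determine a trace-class operator. Applying them to (2), with $\omega=\Gamma\varrho$, gives
$$\Gamma(\partial\varrho)=T^{\mathsf T}\partial\omega,\qquad r'\circ\omega=T\,\Gamma(r\circ\varrho)+Y\partial\omega, \tag{16}$$
where $\Gamma$ acts on each component.

**Lemma 10.** *The function $F$ has a minimizer. Every minimizer $\rho$ is faithful and centered, and its outputs $\omega=\Gamma\rho$ are faithful. The operators $\partial_k\rho$ and $r_k\circ\rho$ are traceless elements of $\mathcal H_\rho$. Every traceless $X\in\mathcal H_\rho$ satisfies*
$$\mathbb E\,\|\Gamma X\|_\omega^2\le t\,\|X\|_\rho^2, \tag{17}$$
$$t\,\langle\partial_k\rho,X\rangle_\rho-\mathbb E\,\langle\Gamma\partial_k\rho,\Gamma X\rangle_\omega=2\big(H\mu(X)\big)_k. \tag{18}$$

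Inequality (17) is the second-order condition for a minimum. Identity (18) reflects the fact that a displacement changes only the energy. The proof is in Appendix A.

### C. The defect

Fix a minimizer $\rho$, and let $V=V(\rho_{A_1})$. Define its *defect* and the defects of its outputs by
$$\Delta=\gamma\,\partial\rho-r\circ\rho,\qquad \Delta'=\gamma'\,\partial\omega-r'\circ\omega .$$
Since $\gamma'=T\gamma T^{\mathsf T}+Y$, the terms containing $Y$ cancel by (16), leaving
$$\Delta'=T\,\Gamma\Delta. \tag{19}$$

In the notation of (1), define
$$L(p,q)=\Xi\operatorname{diag}\big(\ell(p\nu^-,q\nu^+)\big)\,\Xi^\dagger,\qquad \mathcal D=\sum_{a,b}\Delta_{ab}^\dagger\,L(p_a,p_b)^{-1}\Delta_{ab}.$$
Define $L'$ and $\mathcal D'$ in the same way from $\gamma'$, $\omega$ and $\Delta'$. For a thermal reference state, forms of this kind describe the entropy production of the quantum Ornstein–Uhlenbeck semigroup [22], [15].

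**Lemma 11.** *The number $\mathcal D$ is finite, and $\mathbb E\,\mathcal D'=t\,\mathcal D$.*

**Proof.** From (14) and $(i\Omega)^2=I$,
$$\Delta_{ab}=(p_a\gamma_--p_b\gamma_+)\,i\Omega\,r_{ab}.$$
From (1) and the definition of $\ell$,
$$p\gamma_--q\gamma_+=L(p,q)\big(\log(p/q)\,I-G\,i\Omega\big).$$
Together these give
$$L(p_a,p_b)^{-1}\Delta_{ab}=\frac{(\partial\rho)_{ab}}{\ell(p_a,p_b)}-G\,r_{ab}.$$
Pair this vector with $\Delta_{ab}$ and sum. Since $\mu(\Delta_k)=(\gamma-V)e_k$, we obtain
$$\mathcal D=\sum_k\langle\partial_k\rho,\Delta_k\rangle_\rho-\operatorname{Tr}G(\gamma-V).$$
The same calculation at the output, together with (16), (19) and $\gamma'-\Lambda_1V=T(\gamma-V)T^{\mathsf T}$, gives
$$\mathcal D'=\sum_k\langle\Gamma\partial_k\rho,\Gamma\Delta_k\rangle_\omega-\operatorname{Tr}T^{\mathsf T}G'T(\gamma-V).$$
All sums converge absolutely by Lemma 10 and (13).

In $t\mathcal D-\mathbb E\mathcal D'$, the inner products contribute $2\operatorname{Tr}H(\gamma-V)$ by (18). The traces contribute $-2\operatorname{Tr}H(\gamma-V)$ by (11). ∎

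### D. Strict contraction of the defect

**Lemma 12.** *With $c<1$ as in Lemma 9, we have $\mathbb E\,\mathcal D'\le ct\,\mathcal D$.*

**Proof.** Call an output matrix *finite* if it has finitely many nonzero entries. For such a matrix $K$, put
$$\widetilde K=\Gamma^\dagger K-\operatorname{Tr}(\omega K)\,I .$$
Let $p'_a$ be the eigenvalues of $\omega$. Subtracting the mean decreases second moments, so the Kadison–Schwarz inequality gives, for every $j$,
$$\sum_{a,b}p_a|\widetilde K_{ab}|^2\le\sum_{a,b}p'_a|K_{ab}|^2,\qquad \sum_{a,b}p_b|\widetilde K_{ab}|^2\le\sum_{a,b}p'_b|K_{ab}|^2. \tag{20}$$

If $K$ depends on $j$ and $W=\mathbb E\widetilde K$, we also have
$$\sum_{a,b}\ell(p_a,p_b)|W_{ab}|^2\le t\,\mathbb E\sum_{a,b}\ell(p'_a,p'_b)|K_{ab}|^2. \tag{21}$$
To see this, let $X_{ab}=\ell(p_a,p_b)W_{ab}$. Then $X\in\mathcal H_\rho$ and $\operatorname{Tr}X=\operatorname{Tr}\rho W=0$. The left side of (21) equals both $\|X\|_\rho^2$ and $\mathbb E\operatorname{Tr}K^\dagger\Gamma X$. The Cauchy–Schwarz inequality and (17) now give (21).

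Next let $Z$ be a vector of finite matrices, with one component for each output quadrature of $\Lambda_1$ and with arbitrary dependence on $j$. Define
$$\mathcal LZ=\mathbb E\,T^{\mathsf T}\widetilde Z .$$
We claim that
$$\sum_{a,b}(\mathcal LZ)_{ab}^\dagger\,w(p_a,p_b)\,(\mathcal LZ)_{ab}\le ct\;\mathbb E\sum_{a,b}Z_{ab}^\dagger\,w'(p'_a,p'_b)\,Z_{ab} \tag{22}$$
for each of the four matrix weights
$$w(p,q)=p\,G^{-1},\qquad q\,G^{-1},\qquad \ell(p,q)\,\gamma_-,\qquad \ell(p,q)\,\gamma_+ .$$
Here $w'$ is the same expression with $G'$ and $\gamma'$.

For the first two weights, dualize the first inequality in (12). For any vectors $v$ depending on $j$, this gives
$$(\mathbb E\,T^{\mathsf T}v)^\dagger G^{-1}(\mathbb E\,T^{\mathsf T}v)\le ct\;\mathbb E\,v^\dagger (G')^{-1}v .$$
Use it with $v=\widetilde Z_{ab}$, and then apply (20) to each component of $(G')^{-1/2}Z$.

For the last two weights, apply (21) to each component of $\gamma_\pm^{1/2}T^{\mathsf T}Z$, and then use the second inequality in (12). This proves the claim.

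Now take the components of $\sqrt{\pi_j}\,(\Xi')^\dagger Z_{ab}$ and of $\Xi^\dagger(\mathcal LZ)_{ab}$ as coordinates. By (1), the four weights become those of Theorem 2, with $(u,v)=(\nu^-,\nu^+)$. Hence (22) also holds for $w=L$ and $w'=L'$.

The components of $\Delta$ are traceless, so (19) gives
$$\mathbb E\sum_{a,b}Z_{ab}^\dagger\Delta'_{ab}=\sum_{a,b}(\mathcal LZ)_{ab}^\dagger\Delta_{ab}.$$
By the Cauchy–Schwarz inequality and (22), the squared modulus of this number is at most
$$ct\,\mathcal D\;\mathbb E\sum_{a,b}Z_{ab}^\dagger L'(p'_a,p'_b)Z_{ab}.$$
Choose $Z_{ab}=L'(p'_a,p'_b)^{-1}\Delta'_{ab}$ for $a,b\le M$ and $Z_{ab}=0$ otherwise. Letting $M\to\infty$ proves the lemma. ∎

**Proof of Lemma 8.** Lemmas 11 and 12 give $t\mathcal D\le ct\mathcal D<\infty$. Hence $\mathcal D=0$, and so $\Delta=0$. By (15), every function $\chi(\xi)=\operatorname{Tr}\rho\,(e^{i\xi\cdot r}\otimes O)$ then satisfies $\nabla\chi=-\gamma\xi\,\chi$. Therefore
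$$\chi(\xi)=e^{-\xi^{\mathsf T}\gamma\xi/2}\chi(0)$$
for all $O$, which means that $\rho=\rho_\gamma\otimes\rho_{\mathrm{rest}}$. This holds for the same $\rho$ and every $\gamma$ attaining $m_1$, so $\gamma$ is unique. ∎

**Proof of Theorem 7.** A product of minimizers attains $m_0+\dots+m_n$. For regular data, Lemma 8 applies to each $A_i$. It shows that a minimizer of $F$ is a product of Gaussian states and a state on $A_0$, which proves the theorem in this case.

For general data, add $\varepsilon I$ to each matrix $Y$, and follow $\Theta$ by depolarizing noise of probability $\varepsilon$. The added noise is a mixture of unitaries, so it does not decrease any output entropy or any $m_i$. The regularized functional is thus at least the original $m_0+\dots+m_n$. For each finite-energy $\rho$, it converges to $F(\rho)$ as $\varepsilon\to0$, by (F2). ∎

## V. Trade-off Capacities of Gaussian Channels

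### A. Replacing an ensemble by one Gaussian state

Theorem 7 supplies a family of linear bounds. On their own, such bounds would leave room for time sharing between Gaussian states. The uniqueness in Lemma 8 lets us select a single state.

Let $\Lambda=\Lambda_1\otimes\dots\otimes\Lambda_k$ be the complementary channels in Theorem 4, acting on $A=A_1\cdots A_k$. Let $\Theta$ be a finite-dimensional channel on $A_0$. For an ensemble $\{p_x,\rho_x\}$ on $A^nA_0$, put
$$s=\sum_xp_xS(\rho_x),\qquad e=\sum_xp_x\,\mathbb E\,S\big((\Lambda^{\otimes n}\otimes\Theta)\rho_x\big).$$
Let $V_i$ be the moment matrix on $A_i$, averaged over the ensemble and the $n$ uses, and put $V=\bigoplus_iV_i$.

Let $\mathcal K$ be the set of pairs
$$(s_0,e_0)=\Big(\sum_yq_yS(\sigma_y),\ \sum_yq_yS(\Theta\sigma_y)\Big)$$
arising from finite ensembles on $A_0$ with average $\bar\rho_{A_0}$. It is convex, and it is compact by Carathéodory's theorem.

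**Lemma 13.** *There are an admissible $\gamma=\bigoplus_i\gamma_i\le V$ and a pair $(s_0,e_0)\in\mathcal K$ such that*
$$nS(\gamma)+s_0\le s,\qquad s-e\le n\big[S(\gamma)-\mathbb E\,S(\Lambda\gamma)\big]+s_0-e_0. \tag{23}$$

**Proof.** All matrices in this proof are block diagonal. First suppose that the data are regular. Fix $0<\delta<1/2$ and put $V_\delta=V+\delta I$.

Apply Theorem 7 to each $\rho_x$, with the same matrix $H>0$ at every use, and average over $x$. Then optimize over $h$. By Legendre duality, the supremum of $m_0-\operatorname{Tr}h\bar\rho_{A_0}$ is $\min_{\mathcal K}(e_0-ts_0)$. We obtain $e\ge d(H,t)$, where
$$d(H,t)=\min_{\gamma,\ (s_0,e_0)\in\mathcal K}\Big[n\,\mathbb E\,S(\Lambda\gamma)+e_0+n\operatorname{Tr}H(\gamma-V_\delta)+t\zeta\Big],\qquad \zeta=s-nS(\gamma)-s_0 .$$

The function $d$ is finite and concave for $H>0$ and $0<t<1$. Choosing $\gamma=V$ shows that $d\le\text{const}-n\delta\operatorname{Tr}H$. Hence $d$ attains its maximum on the set where $H\ge\delta I$ and $\delta\le t\le1-\delta$.

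Locally in $(H,t)$, the minimum defining $d$ can be restricted to a compact set. The supergradients of $d$ are therefore the convex combinations of the vectors $(n(\gamma-V_\delta),\zeta)$ belonging to minimizers [23, Ch. D]. The minimizing $\gamma$ is unique by Lemma 8, and the minimizing pairs in $\mathcal K$ form a convex set. Thus every supergradient belongs to a single minimizer.

At the maximum of $d$, the optimality condition consequently gives a minimizer with
$$\gamma\le V_\delta,\qquad \operatorname{Tr}(H-\delta I)(\gamma-V_\delta)=0 .$$
It also gives that $\zeta>0$ only if $t=1-\delta$, and $\zeta<0$ only if $t=\delta$. Substitution yields
$$e\ge n\,\mathbb E\,S(\Lambda\gamma)+e_0+\max\{\zeta,0\}-\delta|\zeta|-n\delta\operatorname{Tr}V_\delta .$$
Let $\delta\to0$ along a convergent subsequence. We obtain $\gamma\le V$ and $(s_0,e_0)\in\mathcal K$ with
$$e\ge n\,\mathbb E\,S(\Lambda\gamma)+e_0+\max\{\zeta,0\}. \tag{24}$$

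If $\zeta\ge0$, this is (23). Otherwise, move $\gamma$ linearly toward a pure Gaussian matrix below it. At the same time, move $(s_0,e_0)$ toward the pair obtained by refining its ensemble into pure states. The output entropies do not increase, while $\zeta$ moves continuously to $s\ge0$. At a point where $\zeta=0$, inequality (24) still holds and gives (23).

For general data, regularize as in the proof of Theorem 7. The resulting inequalities remain true when the output entropies on the right side of (23) are replaced by the unregularized ones, which are no larger. The regularized value of $e$ converges to $e$ by (F1), (F2) and dominated convergence. Compactness completes the proof. ∎

### B. Proof of Theorems 3 and 4

Denote the maximum in (5) by $C_G(\mathcal N,E,P)$. Consider an ensemble for $n$ uses of $\mathcal N_1\otimes\dots\otimes\mathcal N_k\otimes\mathcal M$ that obeys the energy bounds. Let $\Theta$ be complementary to $\mathcal M^{\otimes n}$.

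Subadditivity and concavity of entropy, (F1) and (4) give
$$I(RX;B)\le n\sum_i\mathbb E\,S(\mathcal N_iV_i)+S(\mathcal M^{\otimes n}\bar\rho_{A_0})+s-e .$$
Apply Lemma 13, and put $P_i=S(\gamma_i)$ and $P_0=s_0/n$. Then $n(P_0+\dots+P_k)\le S(R|X)$, and
$$I(RX;B)\le n\sum_{i=1}^kC_G(\mathcal N_i,E_i,P_i)+C^{(1)}(\mathcal M^{\otimes n},nP_0). \tag{25}$$

For $n=1$ this is the upper bound on $C^{(1)}$. For the lower bound, displace $\rho_\gamma$ by finitely supported random vectors that approximate a Gaussian vector of covariance $V-\gamma$. Taking conditional expectations on finite partitions ensures that their second moments are at most $V-\gamma$. All members have the same input entropy and the same complementary output entropy. The entropy of the average output converges by (F2). Hence $C^{(1)}=C_G$, and product ensembles give the single-letter version of (6).

For the capacities, Appendix B shows that any reliable sequence of codes of rate $C$ yields ensembles with
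$$I(RX;B)\ge nC-o(n),\qquad S(R|X)\le nP+o(n).$$
By Theorem 1, the last term of (25) is at most $nC(\mathcal M,P_0)$. Both $C(\mathcal M,\cdot)$ and $C_G$ are nondecreasing and upper semicontinuous in the entanglement rate. Letting $n\to\infty$ proves the converse.

Appendix B also shows that $C_G$ is achievable. Independent codes for the separate channels then attain (6). ∎

### C. Explicit capacity of phase-insensitive channels

**Proof of Corollary 5.** Here $H=I/2$ and $E=N+\frac12$. The first term of (5) is at most $g(\tau N+N_B)$, with equality for $V=(N+\frac12)I$.

After a phase rotation, any feasible $\gamma$ has the form $\alpha\operatorname{diag}(e^{\theta},e^{-\theta})$. Here $\alpha=\nu+\frac12$, with $\nu\le N$ and $g(\nu)\le P$. We first show that $\theta=0$ is optimal at fixed $\nu$.

The entropy $S(\Lambda\gamma)$ is that of the two-mode state obtained by sending half of a purification through the channel. Write $Y=yI$, and let $\lambda_\pm$ be the symplectic eigenvalues of this state. The two-mode symplectic invariants are
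$$\lambda_+^2+\lambda_-^2=\alpha^2+(\tau\alpha+ye^{\theta})(\tau\alpha+ye^{-\theta})-2\tau\big(\alpha^2-\tfrac14\big),$$
$$\lambda_+^2\lambda_-^2=\big(\tfrac\tau4+\alpha ye^{\theta}\big)\big(\tfrac\tau4+\alpha ye^{-\theta}\big).$$
Since $g(\lambda-\frac12)=1+\int_0^{1/2}\log(\lambda^2-u^2)\,du$, we have
$$S(\Lambda\gamma)=2+\int_0^{1/2}\log\big[(\lambda_+^2-u^2)(\lambda_-^2-u^2)\big]\,du .$$
The expression in brackets depends on $\theta$ only through the summand $2\tau\alpha y(\frac14-u^2)\cosh\theta$. It is smallest at $\theta=0$, where $\lambda_\pm=x_\pm+\frac12$.

The function $S(\rho)-S(\Lambda\rho)$ is a conditional entropy of the dilated output, so it is concave. It is also invariant under displacements. It is therefore nondecreasing in $\nu$ on thermal states, and the largest feasible $\nu$ is optimal. This proves (7).

As $\nu\to0$,
$$x_-=\Big(1-\frac{\tau}{N_B+1}\Big)\nu+O(\nu^2),\qquad g(x_+)-g(N_B)=O(\nu).$$
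The second estimate also holds for $N_B=0$, because then $x_+=0$. Hence $(C(P)-C(0))/P\to\tau/(N_B+1)$ as $P\to0$. The capacity is concave in $P$ by time sharing, which gives the stated bound. ∎

### D. Adding quantum communication

**Proof of Corollary 6.** Dense coding converts a code with classical rate $C$, quantum rate $Q$ and entanglement rate $P$ into a classical code of rate $C+2Q$ with entanglement rate $P+Q$. The average channel input is unchanged. This proves the converse.

For achievability, apply Appendix B to the Gaussian ensemble $(\gamma,V)$. The hypothesis says that $2Q\le I(R;B|X)$. Keep quantum rate $Q$ from the protocol of Theorem 1, and use its remaining qubits for dense coding. The classical rate is $I(RX;B)-2Q$, and the total entanglement rate is $S(\gamma)-Q\le P$. ∎

## VI. Conclusion

Under a positive definite quadratic energy constraint, the whole CE curve of a finite-mode Gaussian channel is single-letter and Gaussian. The superadditivity found in [6], [7] at intermediate entanglement rates does not occur for these channels. Nor can it be created or removed by adjoining a Gaussian channel to a finite-dimensional one.

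Theorem 4 cannot extend to the full three-resource region, since two Gaussian channels with zero quantum capacity can jointly have positive quantum capacity [24]. Our proof uses the fact that the input entropy is the only entropy with a negative coefficient in (8). In the other directions of the trade-off, the receiver's entropy has a negative coefficient too. It would be interesting to know for which thermal channels the rest of the region is Gaussian.

We have not settled the question, raised in [7], of whether the CE trade-off of the qubit depolarizing channel is additive. Our argument would need a qubit substitute for the defect relation (19).

## Appendix A: Proof of Lemma 10

*Step 1: Existence and centering.* By (F1), the sublevel sets of $F$ have bounded energy. On such sets the entropies in (8) are continuous by (F2), and the energy is lower semicontinuous. Hence a minimizer $\rho$ exists.

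Displacements leave the entropies unchanged. If a finite-energy state $\sigma$ has mean $z$ on $A_1$, centering it gives
$$F(\sigma)\ge F(\rho)+z^{\mathsf T}Hz. \tag{26}$$
The same holds on every $A_i$, so $\rho$ is centered.

*Step 2: Faithfulness.* Let $\sigma$ have finite energy, and put $\sigma_u=(1-u)\rho+u\sigma$. Nonnegativity of relative entropy gives
$$S(\Gamma\sigma_u)\le(1-u)S(\omega)+u\big[S(\Gamma\sigma)+D(\Gamma\sigma\Vert\omega)\big],$$
$$S(\sigma_u)\ge(1-u)S(\rho)+u\big[S(\sigma)+D(\sigma\Vert\sigma_u)\big].$$
Insert these bounds in $F(\sigma_u)\ge F(\rho)$, divide by $u$, and let $u\to0$. By lower semicontinuity of relative entropy,
$$t\,D(\sigma\Vert\rho)\le\mathbb E\,D(\Gamma\sigma\Vert\omega)+F(\sigma)-F(\rho). \tag{27}$$

The right side is finite in each of the following cases.

1. The state $\sigma$ is $\rho$ displaced by $z$ on one $A_i$. By (R1), $\omega$ and $\Gamma\sigma$ are Gaussian mixtures of the displacements of one state, with covariance $\varepsilon I$ and centers differing by $Tz$. Data processing gives $D(\Gamma\sigma\Vert\omega)\le|Tz|^2/(2\varepsilon)$.
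2. The state $\sigma$ is $\rho$ conjugated by a unitary on $A_0$. Then $\Gamma\sigma$ and $\omega$ have the same bosonic marginal $\omega_{\mathrm b}$. If $d_0$ is the output dimension of $\Theta$, then (R2) gives $\Gamma\sigma\le d_0\,\omega_{\mathrm b}\otimes I\le(d_0^2/\varepsilon)\,\omega$.

By (27), the support of $\rho$ is invariant under all these unitaries. They act irreducibly, so $\rho$ is faithful.

The state $\omega_{\mathrm b}$ is a mixture of all displacements of a state with a strictly positive density. Irreducibility makes it faithful. Since $\omega\ge(\varepsilon/d_0)\,\omega_{\mathrm b}\otimes I$, the state $\omega$ is faithful too.

*Step 3: The second variation.* Let $X$ be a finite, traceless Hermitian matrix in the eigenbasis of $\rho$. For small $u$, the operators $\rho\pm uX$ are finite-energy states. A finite-dimensional Taylor expansion gives
$$2S(\rho)-S(\rho+uX)-S(\rho-uX)=u^2\|X\|_\rho^2+o(u^2).$$

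The corresponding output difference equals
$$D(\omega+u\Gamma X\Vert\omega)+D(\omega-u\Gamma X\Vert\omega).$$
Apply the channel that keeps the block of the first $M$ eigenvectors of $\omega$ and replaces the complementary block by its trace. Use data processing, expand in finite dimensions, and let $M\to\infty$. This shows that the lower limit of the output difference, divided by $u^2$, is at least $\|\Gamma X\|_\omega^2$.

Adding (26) for the two states $\rho\pm uX$ now gives
$$\mathcal Q(X):=t\|X\|_\rho^2-\mathbb E\,\|\Gamma X\|_\omega^2-2\mu(X)^\dagger H\mu(X)\ge0. \tag{28}$$
Each term is additive over the Hermitian and anti-Hermitian parts of $X$, so (28) holds for complex $X$. Finite traceless matrices are dense in the traceless subspace of $\mathcal H_\rho$, and convergence there implies trace-norm convergence. Fatou's lemma therefore extends (28) to that whole subspace. This proves (17).

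*Step 4: Displacements are null vectors of $\mathcal Q$.* Fix a real vector $z$. Let $\rho_u=U_u\rho U_u^\dagger$ be the displacement of $\rho$ by $uz$, where $U_u=e^{-iuJ}$ and $J$ is linear in the quadratures. Then
$$D(\rho_u\Vert\rho)=\sum_{a,b}|\langle a|U_u|b\rangle|^2\Big[p_b\log\frac{p_b}{p_a}-p_b+p_a\Big].$$
The summands are nonnegative. Fatou's lemma and symmetrization in $a,b$ give
$$\liminf_{u\to0}\frac{2D(\rho_u\Vert\rho)}{u^2}\ge\sum_{a,b}|J_{ab}|^2\frac{(p_a-p_b)^2}{\ell(p_a,p_b)}=\|z\cdot\partial\rho\|_\rho^2. \tag{29}$$

At the output we need an exact limit. Let $\omega_u=\Gamma\rho_u$. This is the displacement of $\omega$ by $uTz$, with a linear generator $J'$. By (R1), we can write $\omega=\int\phi(y)\,\omega^\circ_y\,dy$, where $\phi$ is the Gaussian density of covariance $\varepsilon I$ and $\omega_y^\circ$ is a fixed state displaced by $y$. Thus
$$\psi(u):=S(\omega)+D(\omega_u\Vert\omega)=\int\phi(y-uTz)\operatorname{Tr}\omega^\circ_y(-\log\omega)\,dy .$$
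This is finite for all $u$ by Step 2. Up to a Gaussian factor, it is the Laplace transform of a positive measure. It is therefore smooth and can be differentiated under the integral.

Define $\psi_M$ by replacing $-\log\omega$ with the operator whose eigenvalues are $f_a=\min\{-\log p'_a,M\}$. Dominated convergence gives $\psi_M''(0)\to\psi''(0)$. On the other hand,
$$\psi_M(u)-\psi_M(0)=\sum_{a,b}|\langle a|(e^{-iuJ'}-I)|b\rangle|^2\,p'_b\,(f_a-f_b).$$
Finite energy implies that $u^{-1}(e^{-iuJ'}-I)\sqrt\omega\to-iJ'\sqrt\omega$ in Hilbert–Schmidt norm. Since the $f_a$ are bounded,
$$\psi_M''(0)=\sum_{a,b}|J'_{ab}|^2(p'_b-p'_a)(f_a-f_b).$$
As $M\to\infty$, this increases to $\|\Gamma(z\cdot\partial\rho)\|_\omega^2$. The function $\psi$ is minimal at zero, so
$$\lim_{u\to0}\frac{2D(\omega_u\Vert\omega)}{u^2}=\|\Gamma(z\cdot\partial\rho)\|_\omega^2<\infty. \tag{30}$$

Now use (27) with $\sigma=\rho_u$, for which $F(\rho_u)-F(\rho)=u^2z^{\mathsf T}Hz$. By (29) and (30), the operator $z\cdot\partial\rho$ lies in $\mathcal H_\rho$, and $\mathcal Q(z\cdot\partial\rho)\le0$. It is traceless, so by (28) it is a null vector of the nonnegative form $\mathcal Q$. The Cauchy–Schwarz inequality for $\mathcal Q$ gives (18).

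Finally, $r_k\circ\rho$ is traceless because $\rho$ is centered. It lies in $\mathcal H_\rho$ by (14), finite energy and
$$\frac{(p+q)^2}{\ell(p,q)}\le\frac{(p-q)^2}{\ell(p,q)}+2(p+q).$$
This completes the proof. ∎

## Appendix B: Coding with an energy constraint

*Converse.* Let $M$ be a uniform message, and let $R$ be the receiver's half of the shared state, with $\log\dim R\le nP+o(n)$. The systems $M$ and $R$ are independent. For a reliable sequence of codes of rate $C$, Fano's inequality and data processing give
$$nC-o(n)\le I(M;RB)=I(M;B|R)\le I(MR;B).$$

For each message, decompose the state of $R$ and the channel input into pure states. Let $X$ consist of the message and the index in this decomposition. Then $I(MR;B)\le I(RX;B)$ and $S(R|X)\le\log\dim R$. The ensemble has the same mean energy as the code.

*Achievability.* We show that the rates of Theorem 1 are achievable for a Gaussian ensemble $(\gamma,V)$ with $\operatorname{Tr}HV\le E$. The set of achievable rates is closed, so it suffices to approximate them.

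1. Mix $\gamma$ and $V$ slightly with the ground-state moment matrix, so that the mean energy is below $E$. Discretize the displacements as in Section V-B.
2. Compress each member of the ensemble to a large finite-dimensional low-energy subspace, and normalize it. This does not increase its energy. Follow the channel by the map that preserves a large low-energy output subspace and sends its complement to the vacuum. By (F2), all three rates change arbitrarily little.
3. Take the $b$-fold product ensemble. By the law of large numbers, its weight outside the subspace of total energy at most $bE$ tends to zero. Project each member onto that subspace and normalize, using the ground state if the projection vanishes. The average change of the purified states in trace norm tends to zero. All dimensions are at most exponential in $b$, so Fannes' inequality shows that the three rates change by $o(b)$.
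4. Apply Theorem 1 to the $b$-fold truncated channel restricted to this subspace. It is finite-dimensional, and all its inputs obey the energy bound.

Dividing by $b$ and taking limits gives the required rates. ∎
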